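\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\V}{\mathcal V}
\newcommand{\St}{\mathcal S}
\newcommand{\Lo}{\mathcal L}
\newcommand{\Imm}{\mathcal I}
\newcommand{\bE}{\mathbf E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle\!\langle#1\rangle\!\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Shape Control of a Circulating Chain by One Scalar Drive:\\
Generic Approximate Controllability\\ and Shape Attraction in Zero Gravity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closed inextensible chain in zero gravity can circulate along any fixed curve. A uniform tangential force changes the speed of this motion and leaves the curve in place. We prove that the same scalar input controls the whole three-dimensional shape once the chain carries a generic vibration. In the centre-of-mass frame, the kinetic energy in excess of that of the circulation is conserved under every input. On each positive level of this quantity there is a residual set of smooth initial states from which the full nonlinear equation can be steered arbitrarily close, in any Sobolev norm, to any other state of that level. On the way, the shape follows any prescribed path with any prescribed accuracy. From the same states the shape can be made to converge to any smooth target. These results need no smallness of the data, but they place no bound on the input or the duration. From suitable states arbitrarily near an exact circulation, arbitrarily small modulations of the speed already suffice to follow a given path. The model has no transverse damping, bending stiffness or contact.
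\end{abstract}

\section{Introduction}
A loop of chain that runs quickly along itself holds its shape almost as if it were rigid. Pushing every link forward by the same amount makes it run faster. The question of this paper is whether such a push can do anything else, and in particular whether it can turn one shape into another.

The question comes from Tomov's study of the controlled chain fountain, whose stated aim is the stabilization of a chain in three dimensions~\cite{tomov}. Section~11 of that work regulates the speed of a weightless loop by a uniform tangential force, within the exact family of motions along a fixed curve. Its Proposition~11.6 shows that on this family the drive cannot attract the loop to a different shape. Motions outside the family are left open. We show that the obstruction disappears for generic motions, including motions arbitrarily close to the family.

\subsection*{Background in mechanics and control}
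The rigidity of a running chain goes back to Aitken and Routh~\cite{aitken,routh}. Healey and Papadopoulos treated steady circulation along arbitrary space curves~\cite{hp}. Healey combined energy and circulation to prove orbital stability results for unforced elastic loops~\cite{healey}; our conserved quantity is a combination of the same kind. Tufillaro computed periodic motions of a free elastic ring~\cite{tufillaro}. Local existence for the nonlinear inextensible equation is due to Preston for a whip~\cite{preston} and to Iguchi and Takayama for a closed string~\cite{it}. None of these works has a control input.

Motion planning and rapid stabilization are known for hanging chains in linearized models~\cite{pr,krstic}. Our input acts multiplicatively, so the closer comparison is with bilinear control. There, Ball, Marsden and Slemrod found a general obstruction to exact controllability~\cite{bms}. For wave equations that are linear in the state, local controllability is studied in~\cite{beauchard} and global approximate controllability in~\cite{pozzoli,bpp}. The chain equation is quasilinear and nonlocal, and its frequencies depend on the shape being controlled. We know of no earlier global controllability theorem for it.

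Several ideas used below are borrowed. Control through nonresonant frequencies and resonant excitation is established for quantum systems~\cite{cmsb,chambrion}. Spectral genericity by analytic continuation is used in~\cite{ps}. M\'etivier and Schochet obtained uniform bounds by commuting with a state-dependent fast operator, and studied the associated averaging problem and its eigenvalue crossings~\cite{ms1,ms2}. Lemma~\ref{lem:cross} is an instance of the von Neumann--Wigner non-crossing principle, which has to be proved for the present family of operators.

\subsection*{Why can a speed drive move the shape?}
A vibration of the loop moves the shape back and forth, and the circulation speed sets the rate at which its phase advances. If the chain is slowed during one half of each cycle, that half lasts longer and the displacements no longer cancel. The shape then drifts along the vibration mode. Since the modes form a basis, every direction is approximately available.

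Three things can stop this drift. A mode can run out of energy, two frequencies can collide, or the solution can lose smoothness. We refill the modes through three-mode resonances with the drive, prove that collisions can be avoided, and obtain an energy estimate that is uniform in the circulation speed.

\subsection*{Results and their limits}
Theorem~\ref{thm:main} gives global approximate controllability and shape attraction from a residual set of states on each positive level of the conserved quantity. The inputs depend on the initial state and are not required to be uniformly bounded. Theorem~\ref{thm:small} shows that, from suitable states near an exact circulation, arbitrarily small speed modulations produce any prescribed deformation. Appendix~\ref{app} shows that the restrictions to positive level and to generic states are necessary, and that the transfer time cannot be arbitrarily short.

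\section{Model, input, and main theorems}
Take unit density and length $2\pi$, and let $a\in\T=\R/2\pi\mathbb Z$ be the material label. The position $X(a,t)\in\R^3$ and the tension $T$ obey
\begin{equation}\label{eq:model}
X_{tt}=(TX_a)_a+(u-\gamma c)X_a,\qquad |X_a|=1,\qquad
c(t)=\frac1{2\pi}\int_\T X_t\cdot X_a\dd a .
\end{equation}
The input $u(t)$ is a scalar and $\gamma\ge0$. This is the force of~\cite[Section~11]{tomov}, with the tangent and the circulation speed $c$ read from the actual motion. Its resultant is zero, so we work in the frame where $\int X=\int X_t=0$.

Write $\norm\cdot_k$ for the $H^k(\T)$ norm. The dot product is extended bilinearly to complex vectors. For a closed curve $x$ with arclength $s$ and unit tangent $\tau$, put
\[
\Lo=-\partial_s^2+|\tau_s|^2,\qquad
\V_x=\Bigl\{V\in L^2:\ \tau\cdot V_s=0,\ \int V\dd s=0,\ \int\tau\cdot V\dd s=0\Bigr\}.
\]
The operator $\Lo$ is invertible because a closed curve is not straight. For any vector field $V$ define
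\begin{equation}\label{eq:A}
\rho[V]=\Lo^{-1}(\tau_s\cdot V_s),\qquad AV=\partial_s\bigl(V-\rho[V]\tau\bigr).
\end{equation}

\begin{proposition}[Moving frame and invariant]\label{prop:frame}
Along \eqref{eq:model}, $\dot c=u-\gamma c$. Let $\theta(t)=\int_0^tc$, $Y(s,t)=X(s-\theta,t)$, $\tau=Y_s$ and $W=Y_t$. Then $W\in\V_Y$ and
\begin{equation}\label{eq:hyp}
\tau_t=W_s,\qquad W_t+2cW_s=\bigl((T-c^2)\tau\bigr)_s,\qquad \Lo T=|W_s+c\tau_s|^2 .
\end{equation}
Equivalently, with $\sigma=\Lo^{-1}|W_s|^2$ and $T=c^2+2c\rho[W]+\sigma$,
\begin{equation}\label{eq:YW}
Y_t=W,\qquad W_t+2c\,AW=(\sigma\tau)_s .
\end{equation}
The quantity $E=\norm W_0^2=\norm{X_t}_0^2-2\pi c^2$ is constant for every input.
\end{proposition}
\begin{proof}
Multiply \eqref{eq:model} by $X_a$ and integrate to obtain $\dot c$. We have $X_t=W+c\tau$ and $X_{tt}=W_t+2cW_s+c^2\tau_s+\dot c\tau$, so the drive cancels. Differentiating $\tau\cdot W_s=0$ in time gives the tension equation. Multiplying the equation for $W$ by $W$ and integrating gives $\dot E=0$.
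\end{proof}

We may therefore treat $c(t)$ as the input and recover $u=\dot c+\gamma c$.

A \emph{shape} is a smooth unit-speed curve $R:\T\to\R^3$ of mean zero. Let $\St_E$ be the set of \emph{states} $z=(R,W)$ in which $R$ is a shape, $W\in\V_R$ is smooth, and $\norm W_0^2=E$. With the $C^\infty$ topology it is a complete separable metric space. Put $\norm z_k=\norm{R_s}_k+\norm W_k$, and let $\St_E^k$ be the corresponding set of states of finite regularity.

A \emph{path} is a continuous map $\Gamma$ from $[0,1]$ into the shapes. Any two shapes are joined by a path. Indeed, a segment between two immersions consists of immersions unless their tangents are opposite at some parameter value, and almost every rotation of one end avoids this. Set $d_m(R,R')=\min_\theta\norm{R(\cdot+\theta)-R'}_m$. A motion on $[0,t_1]$ \emph{follows $\Gamma$ within $(m,\delta)$} if
\[
d_m\bigl(X(\cdot,t),\Gamma(\alpha(t))\bigr)<\delta\qquad(0\le t\le t_1)
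\]
for some continuous nondecreasing $\alpha$ from $[0,t_1]$ onto $[0,1]$.

\begin{theorem}[Generic controllability and shape attraction]\label{thm:main}
Fix $E>0$ and $c_0\in\R$. There is a residual, hence dense, set $\mathcal G\subset\St_E$ with the following properties. Let $(R_0,W_0)\in\mathcal G$, and start the chain from $X=R_0$, $X_t=W_0+c_0R_0'$.

\emph{(a)} Let $(R_1,W_1)\in\St_E$, $c_1\in\R$, $m\in\mathbb N$, $\delta>0$, and let $\Gamma$ be any path from $R_0$ to $R_1$. There is a smooth input on some interval $[0,t_1]$ for which the solution of \eqref{eq:model} is smooth, has positive tension, follows $\Gamma$ within $(m,\delta)$, and satisfies
\[
\norm{X(\cdot,t_1)-R_1}_m+\norm{X_t(\cdot,t_1)-W_1-c_1R_1'}_m<\delta .
\]

\emph{(b)} For every shape $R_1$ there is a smooth input on $[0,\infty)$ for which the solution is global and smooth, has positive tension, and satisfies $d_m(X(\cdot,t),R_1)\to0$ as $t\to\infty$ for every $m$.
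\end{theorem}

In (b) the Hausdorff distance to the target tends to zero, whereas on the exact family it is constant. In (a), if $\Gamma$ consists of embedded curves, $m\ge2$ and $\delta$ is small, the chain never touches itself.

\begin{theorem}[Small modulations suffice]\label{thm:small}
Let $c_0>0$, $m\in\mathbb N$, $\delta>0$, and let $\Gamma$ be any path. There are a smooth initial state and a smooth input for which the solution of \eqref{eq:model} follows $\Gamma$ within $(m,\delta)$ and satisfies, throughout the motion,
\[
|c-c_0|+|\dot c|+\max_a|T-c_0^2|+\norm W_m<\delta .
\]
\end{theorem}

This has a direct consequence for the regulator of~\cite[Theorem~11.5]{tomov}. With constant reference $c_0$, gain $k_c>0$ and disturbance $d$, that regulator gives $\dot c=-(\gamma+k_c)(c-c_0)+d$. The motion in Theorem~\ref{thm:small} is thus produced by a disturbance of size $O(\delta)$. An arbitrarily small initial perturbation and an arbitrarily small bounded disturbance can together carry the regulated loop close to any shape, while its speed and tension stay nearly nominal.

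\subsection{Local solutions}
\begin{proposition}[Existence and continuous dependence]\label{prop:local}
Let $E>0$ and $k\ge5$.

\emph{(i)} Let $c$ be a $C^1$ function of time, or a $C^2$ function of $(\theta,\tau,W)\in\R\times H^3\times H^3$. Each state in $\St^k_E$ has a unique local solution in $\St_E^k$, and $T>0$. On a finite interval, $\norm z_k$ is bounded in terms of its initial value, $E$, $\sup\norm z_{k-1}$ and $\norm c_{W^{1,1}}$.

\emph{(ii)} Let a solution with speed $c$ exist in $\St^k_E$ on $[0,t_1]$. Suppose $z_n(0)\to z(0)$ in $\St_E^k$, and let $c_n\in C^1$ be bounded in $W^{1,1}$ and converge to $c$ in $L^1$. Then $z_n$ exists on $[0,t_1]$ for large $n$, and $z_n\to z$ uniformly in $\St_E^{k-1}$.
\end{proposition}
\begin{proof}
For the unforced case see~\cite{it}. Wirtinger's inequality gives $\kappa:=\norm{\tau_s}_0^2\ge2\pi$ and $\norm{W_s+c\tau_s}_0^2\ge E$. The Green's function of $\Lo$ is at least $\kappa^{-1}e^{-\pi\kappa/2}$~\cite[Theorem~1.4]{it}. Hence $T$ has a positive lower bound.

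The map $(\tau,W,c)\mapsto T$ is smooth from $H^k\times H^k\times\R$ to $H^{k+1}$, so $T_s\tau$ is a term of order zero in \eqref{eq:hyp}. The principal part is symmetrized by the form $T|\tau|^2+|W+c\tau|^2$. Differentiating the tension equation gives $|T_t|\le C(1+|\dot c|)$. The product inequalities then give
\[
\frac{\mathrm d}{\mathrm dt}\int T|\partial_s^k\tau|^2+|\partial_s^k(W+c\tau)|^2\le C(1+|\dot c|)\norm z_k^2,
\]
where $C$ depends on $E$, $\sup|c|$ and $\norm z_{k-1}$. The usual iteration for symmetrizable systems~\cite[Chapter~2]{majda} is therefore bounded in $H^k$ and contracts in $H^3$. For a feedback, $c$ and $\dot c$ are controlled by the previous iterate, and the same argument applies.

In material coordinates, $h=|\tau|^2-1$ solves $h_{tt}=Th_{aa}+(2T_a+\dot c)h_a+2T_{aa}h$ with zero data. So the constraint persists.

For (ii), stop $z_n$ when $\norm{z_n-z}_{k-1}=1$. Until then $z_n$ is bounded in $\St^k_E$ by (i). The same symmetrizer bounds $\norm{z_n-z}_3$ by $C(\norm{z_n(0)-z(0)}_3+\norm{c_n-c}_{L^1})$. Interpolation gives convergence in $\St_E^{k-1}$, so for large $n$ there is no stop.
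\end{proof}

\section{Vibration modes of an arbitrary loop}
Let $\Imm^M$ be the open set of immersions in $H^M(\T;\R^3)$, where $M\ge4$. The parameter $\mu$ and the length $L$ of $x\in\Imm^M$ are arbitrary. Primes denote arclength derivatives, and integrals are taken in arclength. Let $P$ be the orthogonal projection that removes the constant vectors and $\tau$, and let $\partial_s^{-1}$ be the primitive of mean zero. Define
\[
K_xV=P\bigl(\partial_s^{-1}PV-\tau\,\partial_s^{-1}(\tau\cdot PV)\bigr).
\]
This formula contains no curvature and makes sense for every $C^1$ immersion.

\begin{lemma}[Modes]\label{lem:modes}
\emph{(i)} For $1\le\ell\le M-1$, $A$ is an isomorphism of $\V_x\cap H^\ell$ onto $\V_x\cap H^{\ell-1}$ with inverse $K_x$. The complexification of $\V_x$ has an orthonormal basis with
\[
A\xi_j=i\omega_j\xi_j,\quad \xi_{-j}=\bar\xi_j,\quad\omega_{-j}=-\omega_j,\quad 0<\omega_1\le\omega_2\le\dots\to\infty .
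\]
The expansion of any $V\in\V_x\cap H^\ell$ converges in $H^\ell$.

\emph{(ii)} Each mode has the form $\xi=Z+\rho\tau$, where $\rho=\rho[\xi]$ and
\begin{equation}\label{eq:ode}
Z'=i\omega(Z+\rho\tau),\qquad \rho'=-i\omega(\tau\cdot Z+\rho).
\end{equation}

\emph{(iii)} The spectral projection of an isolated finite group of frequencies is an operator on $H^{M-1}$ that depends analytically on $x\in\Imm^M$. For a simple frequency and a local choice of phase, $\omega$ and $(Z,\rho)\in C^1$ are analytic even in $x\in C^1$.

\emph{(iv)} Along a differentiable family of curves and normalized modes,
\begin{equation}\label{eq:var}
\dot\omega=-\omega\int(\dot x)'\cdot g,\qquad g=2\re(\bar\rho Z)+(|Z|^2+|\rho|^2)\tau .
\end{equation}
\end{lemma}
\begin{proof}
The operator $K_x$ is compact and skew-adjoint on $L^2$. Direct differentiation shows that its range lies in $\V_x$, so it vanishes on $\V_x^\perp$.

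Let $V\in\V_x\cap H^1$. Then $\tau\cdot(AV)'=-\tau'\cdot V'+\Lo\rho[V]=0$ and $\tau\cdot AV=-\rho[V]'$. Hence $AV\in\V_x$ and $K_xAV=V$. Conversely, let $V\in\V_x$. Then $AK_xV-V$ has the form $(f\tau)'$ and lies in $\V_x$. This forces $\Lo f=0$, so $AK_xV=V$. The spectral theorem, applied to $A^\ell V$, now gives (i). Part (ii) restates $A\xi=i\omega\xi$ and $\tau\cdot A\xi=-\rho'$.

Part (iii) follows from analytic perturbation theory~\cite[Chapter~VII]{kato}, because $K_x$ is analytic in $x$ on the spaces concerned. The identity $\xi=i\omega K_x\xi$ displays $Z$ and $\rho$ as primitives.

Finally, with $\mathcal Z=(Z,\rho)$, equation \eqref{eq:ode} is the Hermitian pencil
\[
-i\begin{pmatrix}I&0\\0&-1\end{pmatrix}\mathcal Z_\mu=\omega H\mathcal Z,\qquad
H=\begin{pmatrix}|x_\mu|I&x_\mu\\x_\mu^\top&|x_\mu|\end{pmatrix},
\]
and $\int\mathcal Z^*H\mathcal Z\dd\mu=\int|\xi|^2=1$. Thus $\dot\omega=-\omega\int\mathcal Z^*\dot H\mathcal Z\dd\mu$, which is \eqref{eq:var}.
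\end{proof}

\subsection{Amplitudes and their coupling}
For a simple frequency define $a_j=\int W\cdot\bar\xi_j(Y)$ and $E_j=2|a_j|^2$. The term $(\sigma\tau)_s$ is orthogonal to $\V_Y$, so \eqref{eq:YW} gives
\begin{equation}\label{eq:amp}
\dot a_j=-2ic\,\omega_ja_j+\int W\cdot\mathrm d\xi_{-j}[W],\qquad
\dot E_j=Q_j:=2\sum_{\pm}a_{\pm j}\int W\cdot\mathrm d\xi_{\pm j}[W].
\end{equation}
Here $\mathrm d\xi[\eta]$ is the derivative with respect to the curve in the direction $\eta$. Expanding $W$, we obtain
\[
Q_j=2\sum_\pm\sum_{n,l}C^n_{\pm j,l}\,a_{\pm j}a_na_l,\qquad C^n_{jl}=\int\mathrm d\xi_j[\xi_n]\cdot\xi_l .
\]
Directions in $\V_Y$ preserve arclength to first order. Orthonormality therefore gives $C^n_{jl}=-C^n_{lj}$ when both frequencies are simple. For $l\ne-j$ we also have
\begin{equation}\label{eq:C}
i(\omega_j+\omega_l)C^n_{jl}=\int\xi_n'\cdot(\rho_j\xi_l'-\rho_l\xi_j').
\end{equation}
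To see this, vary $\xi_j'=i\omega_j\xi_j+(\rho_j\tau)'$ with $\delta\tau=\xi_n'$ and pair the result with $\xi_l$. Since $\tau\cdot\delta\xi_j'=-\xi_n'\cdot\xi_j'$, the left side becomes $-i\omega_lC^n_{jl}-\int\rho_l\xi_n'\cdot\xi_j'$. The right side becomes $i\omega_jC^n_{jl}-\int\rho_j\xi_n'\cdot\xi_l'$.

Let $F$ be a finite set of positive indices whose frequencies are simple. For $j\in F$, let $Q_j^F$ consist of the terms of $Q_j$ whose three indices lie in $\pm F$ and include no opposite pair. It is real and independent of the choice of phases. By antisymmetry, $\sum_{j\in F}Q_j^F=0$. We call $F$ \emph{mixing} at $x$ if
\[
\sum_{j\in F}h_jQ^F_j\equiv0\ \text{ only for constant }h\in\R^F .
\]

Let $\av\cdot$ be the average over the phases of the amplitudes at fixed energies $\bE=(E_j)$. The Gram matrix $\mathsf M(\bE)=(\av{Q_j^FQ_l^F})_{j,l\in F}$ is polynomial in $\bE$. Distinct monomials of $Q^F_j$ are distinct harmonics of the phases. Consequently, for any $\bE$ with positive entries, $F$ is mixing exactly when $\mathsf M(\bE)$ is invertible on the vectors of sum zero. Let $\Delta_F(x)$ be the determinant of $\mathsf M(1,\dots,1)$ on that subspace. By \eqref{eq:C}, it is analytic wherever the frequencies in $F$ are simple.

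\section{Generic loops and the avoidance of frequency collisions}
We call $x\in\Imm^M$ \emph{generic} if the following hold.
\begin{itemize}
\item[(G1)] The numbers $2\pi/L,\omega_1,\omega_2,\dots$ are rationally independent. In particular, all frequencies are simple.
\item[(G2)] Every finite set of indices is contained in a mixing set.
\item[(G3)] Whenever $\Delta_F(x)=0$, the function $\Delta_F$ vanishes in a neighbourhood of $x$.
\end{itemize}
We obtain such curves by continuation from the circle $x_\circ(s)=(\cos s,\sin s,0)$.

\begin{lemma}[The circle]\label{lem:circle}
All frequencies of $x_\circ$ are simple, and \emph{(G2)} holds there.
\end{lemma}
\begin{proof}
Up to normalization, Fourier series give the modes
\begin{align*}
o_j&=e^{ijs}e_3,&\rho&=0,&\omega&=j&&(j\ne0),\\
p_n&=e^{ins}(\tau+in\tau'),&\rho&=\frac{1-n^2}{1+n^2}e^{ins},&\omega&=\Omega_n=n-\frac{2n}{n^2+1}&&(|n|\ge2).
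\end{align*}
For $n\ge2$ we have $n-1<\Omega_n<n$, so the frequencies are simple.

Take $F=\{o_1,\dots,o_N,p_2,\dots,p_N\}$ with $N\ge4$. Suppose that the combination of the $Q^F$ with weights $h_j$ on $o_j$ and $h_n^*$ on $p_n$ vanishes. Consider the monomial of the modes $o_j,o_l,p_{-n}$, where $n=j+l\ge2$. In \eqref{eq:C}, the coefficient with upper index $p_{-n}$ is zero. Those with upper indices $o_j$ and $o_l$ are the same nonzero multiple of $1/(l-\Omega_n)$ and $1/(j-\Omega_n)$, respectively. Hence
\[
\frac{h_{|j|}-h_n^*}{j-\Omega_n}+\frac{h_{|l|}-h_n^*}{l-\Omega_n}=0 .
\]
Subtract a constant so that $h_1=0$. The pairs $(j,l)=(1,1)$ and $(3,-1)$ give $h_2^*=0$ and $h_3=0$. The pair $(3,1)$ gives $h_4^*=0$, since both denominators are negative. Then $(2,2)$ gives $h_2=0$, and the pairs $(j+2,-j)$ give $h_j=0$ for all $j$. Finally $(n-1,1)$ gives $h_n^*=0$, again because both denominators are negative.
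\end{proof}

\begin{lemma}[No persistent relation]\label{lem:indep}
For $b\in\R^N\setminus\{0\}$, the function $\Phi_b=L\sum_{j\le N}b_j\omega_j$ is not constant near $x_\circ$ in $\Imm^M$.
\end{lemma}
\begin{proof}
Choose a $C^1$ ball about $x_\circ$ on which $\omega_1,\dots,\omega_N$ are simple. If $\Phi_b$ were locally constant, analyticity would make it constant on all $H^M$ curves in this ball. By \eqref{eq:var}, the vector field $\sum_jb_j\omega_j(\tau-Lg_j)$ would then be independent of $s$ on each of them.

Suppose such a curve contains a straight segment, and let $\perp$ denote the component normal to $\tau$. On the segment, \eqref{eq:ode} shows that $Z_j^\perp$ is a constant vector times $e^{i\omega_js}$ and that $\rho_j$ is affine. The sum $\sum_jb_j\omega_j\re(\bar\rho_jZ_j^\perp)$ is constant there. Exponential polynomials with different exponents are linearly independent, so $\rho_jZ_j^\perp=0$ on the segment whenever $b_j\ne0$.

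Any smooth curve can be straightened near any given point by a smooth perturbation that is arbitrarily small in $C^1$. By Lemma~\ref{lem:modes}(iii), it follows that $\rho_jZ_j^\perp\equiv0$ on every smooth curve in the ball.

Choose one that is not planar and has nowhere vanishing curvature. If $\rho_j\equiv0$, then $Z_j=ve^{i\omega_js}$ with $v\neq0$ and $\tau\cdot v\equiv0$, so the curve is planar. Otherwise $Z_j=f\tau$ on an interval where $\rho_j\ne0$. The normal part of the first equation in \eqref{eq:ode} gives $f\tau'=0$. So $Z_j=0$ on that interval, and then $\rho_j=0$ there. Both cases are contradictory.
\end{proof}

\begin{proposition}\label{prop:generic}
The generic curves are residual in $\Imm^M$.
\end{proposition}
\begin{proof}
Condition (G3) removes the boundaries of countably many zero sets, which form a meagre set. Conditions (G1) and (G2) together define a $G_\delta$ set. It remains to show that this set is dense.

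For an open dense set of $x$, the segment $x_t=(1-t)x_\circ+tx$, $0\le t\le1$, consists of immersions. For each nonzero integer vector $b$, Lemma~\ref{lem:indep} provides a first nonzero Taylor term of $\Phi_b-\Phi_b(x_\circ)$. For a residual set of $x$, none of these polynomials vanishes at $x-x_\circ$. Fix $x$ with both properties.

Conjugation by $|\partial_\mu x_t|^{1/2}$ turns $iK_{x_t}$ into an analytic self-adjoint family on a fixed space. By Rellich's theorem~\cite[Chapter~VII]{kato}, its nonzero eigenvalues and their eigenvectors form locally analytic branches. Formula \eqref{eq:var} and the bound $\norm{\rho[\xi]}_0\le C\norm\xi_0$ give $|\dot\omega|\le C|\omega|$. Every branch therefore extends over $[0,1]$, and the branches issuing from the circle exhaust the frequencies.

Along these branches each $\Phi_b$ is analytic and nonconstant. So it takes values in $2\pi\mathbb Z$ for only countably many $t$. For each set $F$ in Lemma~\ref{lem:circle}, $\Delta_F$ continues by \eqref{eq:C} to a meromorphic function of $t$ that is nonzero at $t=0$. Thus (G1) and (G2) hold for all but countably many $t$, and we let $t\to1$.
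\end{proof}

Genericity of single curves does not suffice, because a wall of multiple frequencies could separate two shapes. Let $\Sigma\subset\Imm^M$ be the set of curves with a multiple frequency. It is a countable union of sets $\{D=0\}$, where $D$ is the discriminant of an isolated finite group of positive frequencies. Each such $D$ is analytic on an open set.

\begin{lemma}[No wall of collisions]\label{lem:cross}
No set $\{D=0\}$ contains a piece of an analytic hypersurface.
\end{lemma}
\begin{proof}
Suppose that one contains such a piece $\Sigma_0$. Restrict $\Sigma_0$ to a neighbourhood of a point where the number of distinct frequencies in the group is largest. Then some frequency $\omega$ has constant multiplicity at least two on $\Sigma_0$. We show that every $x\in\Sigma_0$ has an arc on which $\tau$ is a smooth function of $s$. We then find a curve in $\Sigma_0$ with no such arc.

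\emph{A pointwise identity.} Fix $x\in\Sigma_0$ and a two-dimensional space of modes of frequency $\omega$. For an orthonormal pair in this space, \eqref{eq:var} shows that the functional $y\mapsto\int y'\cdot(g_1-g_2)$ vanishes on the tangent hyperplane of $\Sigma_0$. It depends linearly on the traceless Hermitian operator $\xi_1\xi_1^*-\xi_2\xi_2^*$. The real multiples of these operators form a space of dimension three, while the annihilator of a hyperplane has dimension one. So for some pair the functional is zero, and $g_1-g_2$ is a constant vector $v$.

The Hermitian matrix
\[
S=\mathcal Z_1\mathcal Z_1^*-\mathcal Z_2\mathcal Z_2^*=\begin{pmatrix}S_1+iS_2&p+iq\\(p-iq)^\top&\beta\end{pmatrix}
\]
has rank two at every $s$, since $\mathcal Z_1,\mathcal Z_2$ are independent solutions of \eqref{eq:ode}. Here $S_1$ is real symmetric, $S_2$ is real antisymmetric, and $p,q,\beta$ are real. The identity $g_1-g_2=v$ reads
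\begin{equation}\label{eq:wall}
2p+(\tr S)\tau=v .
\end{equation}
Equation \eqref{eq:ode} gives
\begin{equation}\label{eq:S}
\begin{gathered}
S_1'=\omega(\tau q^\top+q\tau^\top),\qquad S_2'=\omega(\tau p^\top-p\tau^\top),\qquad\beta'=2\omega\,\tau\cdot q,\\
p'=-\omega(2q+S_2\tau),\qquad q'=\omega\bigl(2p+(S_1+\beta)\tau\bigr).
\end{gathered}
\end{equation}

\emph{A smooth arc.} It is enough to express $\tau$ as an analytic function of $S$ on some interval, because \eqref{eq:S} then becomes an autonomous analytic equation. If $\tr S\not\equiv0$, this follows from \eqref{eq:wall}.

Otherwise $p$ is constant and $S_2\tau=-2q$. Where $S_2\ne0$, this determines the part of $\tau$ orthogonal to the axis of $S_2$. On a subinterval, the axial component is either identically zero or a nonvanishing square root fixed by $|\tau|=1$. Again $\tau$ is analytic in $S$.

The remaining case, $\tr S\equiv0$ and $S_2\equiv0$, cannot occur. There $q\equiv0$, and $S_2'=0$ forces $p=0$ because the curve is not straight. Then $S_1$ and $\beta$ are constant and $(S_1+\beta)\tau\equiv0$. The tangents span at least a plane, so $\tr S=0$ makes the eigenvalues of $S$ equal to $-\beta,-\beta,\beta,\beta$. The rank is then zero or four, a contradiction.

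\emph{A curve with no smooth arc.} Choose $w\in H^M$ whose $M$th derivative has bounded variation, with jumps parallel to $e_1$ on one dense set and parallel to $e_2$ on another. Take a smooth $x_0$ near a point of $\Sigma_0$ and a smooth direction $y$ transverse to $\Sigma_0$ at that point. For small $\eta\ne0$, some curve $x=x_0+\eta w+ty$ lies in $\Sigma_0$.

On a smooth arc of $x$, the chain rule makes $\tau\times\partial_\mu^Mx$ continuous. All jumps there are thus parallel to $\tau$. By continuity, $\tau$ is parallel to both $e_1$ and $e_2$, which is impossible.
\end{proof}

\section{Shape paths that finitely many modes can follow}
The equation $Y_t=\re\xi_j(Y)$ loses a derivative through the tangential term $\rho_j\tau$. If we allow the parametrization to change, that term can be dropped, and what remains is an ordinary differential equation in $\Imm^M$. This is the reason for admitting arbitrary parameters.

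\begin{proposition}[Admissible approximation of a path]\label{prop:path}
Let $\Gamma$ be a path, $\ell\ge4$ and $\eta>0$. There are $N$ and a continuous family $\Lambda(\alpha)$, $0\le\alpha\le1$, of unit-speed curves of mean zero with the following properties.
\begin{itemize}
\item[(i)] $d_\ell(\Lambda(\alpha),\Gamma(\alpha))<\eta$ for all $\alpha$, and $\norm{\Lambda(0)-\Gamma(0)}_\ell<\eta$.
\item[(ii)] The family consists of finitely many pieces, each of class $C^\ell$ in $(\alpha,s)$. On them, $\Lambda_\alpha$ lies in the span of the modes $\xi_{\pm1},\dots,\xi_{\pm N}$ of $\Lambda(\alpha)$.
\item[(iii)] All frequencies are simple for all $\alpha$, and \emph{(G1)} holds for all but countably many $\alpha$.
\item[(iv)] There is a dense set of values $\alpha$, called nodes, which contains the ends of the pieces and on which \emph{(G1)} holds. Every finite index set is contained in a set $F$ that is mixing at all nodes.
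\end{itemize}
\end{proposition}
\begin{proof}
Take $M=\ell+3$. After a small change, $\Gamma$ is smooth in $(\alpha,s)$.

\emph{Lifting the path.} Let $\mathcal D_x=\{Z\in H^M:Z'\in\V_x\}$. It is the kernel of the map
\[
Z\mapsto\Bigl(\tau\cdot Z'',\ \int\tau\cdot Z'\Bigr)\in H^{M-2}\times\R,
\]
which depends smoothly on $x$. This map is onto. Indeed, $Z''$ is an arbitrary field of mean zero, and $\int\tau\cdot Z'=-\int x\cdot Z''$. Normal fields $V$ realize every value of $(\int V,\int x\cdot V)$, unless $v+\lambda x$ is everywhere tangent for some $(v,\lambda)\ne0$. For $\lambda=0$ this would make the curve straight. For $\lambda\ne0$ it fails at the point farthest from $-v/\lambda$. Hence the $H^M$-orthogonal projection onto $\mathcal D_x$ is smooth in $x$.

Solve $\Lo f=\tau\cdot\Gamma_{\alpha ss}$. Then $\Gamma_\alpha+f\tau\in\mathcal D_\Gamma$. Composing $\Gamma$ with the flow of $f\partial_s$ gives a reparametrized path $y(\alpha)$ with $y_\alpha\in\mathcal D_y$. Let $\mathcal F(\alpha,x)$ be the projection of $y_\alpha(\alpha)$ onto $\mathcal D_x$. In a tube about $y$ it is continuous, bounded and uniformly Lipschitz in $x$, and $y$ is one of its trajectories.

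\emph{Keeping finitely many modes.} Let $\Pi_{\le N}(x)$ be the spectral projection onto the first $N$ pairs of modes. Consider vector fields
\begin{equation}\label{eq:field}
x\mapsto\partial_s^{-1}\Pi_{\le N}(x)V+v,\qquad V\in H^{M-1},\quad v\in\R^3,
\end{equation}
on open sets where $\omega_N<\omega_{N+1}$. They are analytic. By Lemma~\ref{lem:modes}(i), near each point $(\alpha,x)$ of the tube one of them is within any given $\eta'$ of $\mathcal F$.

Starting at $y(0)$, concatenate trajectories of such fields along which the error stays below $\eta'$. At each step run to $\alpha=1$ if possible, and otherwise for at least half the supremum of the available times. Gronwall's inequality keeps the result within $C\eta'$ of $y$. If there were infinitely many steps, their ends would converge to a point of the tube. Near that point one field serves for a fixed positive time, or until $\alpha=1$, which is a contradiction. So finitely many steps give a path $x(\alpha)$ close to $y$.

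\emph{Perturbing the initial curve.} Keep the fields and switching times, and vary $x(0)$. The flow maps are local diffeomorphisms, so they pull meagre sets back to meagre sets. For a residual set of nearby $x(0)$, the curve $x(\alpha)$ is therefore generic at all rational times and all switching times. These times are the nodes.

We can also avoid $\Sigma$ at all times. Take a flow box with analytic coordinates $(\alpha,\zeta)$ in which the field is $\partial_\alpha$. A zero of $D$ of finite order $n$ in $\alpha$ lies on an analytic graph $\alpha=\varphi(\zeta)$, defined by $\partial_\alpha^{n-1}D=0$. A zero of infinite order lies on a segment of zeros, which meets a graph on which $\alpha$ is a rational constant. By separability, countably many graphs suffice. On each of them the zeros of $D$ are nowhere dense, by Lemma~\ref{lem:cross}.

The flow lines in the box that meet $\Sigma$ thus form a meagre set. The rest points that lie in $\Sigma$ also form a meagre set, since $\Sigma$ itself is meagre. Use countably many boxes and pull these sets back from rational times. We conclude that the path avoids $\Sigma$ for a residual set of $x(0)$.

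Fix $x(0)$ in both residual sets. On each piece the frequencies are analytic in $\alpha$, and every rational relation fails at a node. This gives (iii). A set $F$ that is mixing at $x(0)$ has $\Delta_F\not\equiv0$ on a connected neighbourhood of the path. By (G3) it is mixing at every node, which gives (iv).

\emph{Returning to arclength.} The fields \eqref{eq:field} preserve length. Rescale the path to length $2\pi$, centre it, and parametrize it by arclength. These operations preserve (iii) and (iv). The velocity now has the form $\xi+f\tau+v$, where $\xi$ is a combination of the first $N$ pairs of modes and $N$ is the largest value used. Unit speed forces $f$ to be independent of $s$, and centring gives $v=0$. Moving the origin of arclength removes $f$. This gives (ii), and (i) holds if the approximations were fine enough.
\end{proof}

\section{Fast circulation: uniform bounds and averaged motion}
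Let $\varepsilon>0$ be small. Write $c=1/(2\varepsilon B)$ and use $r=2\varepsilon\theta$ as time, so that $\mathrm dt=B\dd r$. Equation \eqref{eq:YW} becomes
\begin{equation}\label{eq:slow}
Y_r=BW,\qquad W_r+\varepsilon^{-1}AW=B(\sigma\tau)_s .
\end{equation}
The control $B$ will oscillate at frequencies of order $1/\varepsilon$. The bound in Proposition~\ref{prop:local} is then not uniform in $\varepsilon$, and we replace it by the following estimate.

\begin{proposition}[Uniform estimate]\label{prop:uniform}
Let $k\ge6$ and $C_0>0$. There are $C,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and a solution of \eqref{eq:slow} in $\St_E^{k+1}$ satisfies
\[
\norm z_{k-1}\le C_0,\qquad \tfrac12\le B\le2,\qquad|\varepsilon B_r|\le C_0
\]
on $[0,r_1]$, then $\norm{z(r)}_k\le Ce^{Cr}\norm{z(0)}_k$ there.
\end{proposition}
\begin{proof}
Put $\rho=\rho[W]$, and write $O_\ell$ for a field whose $H^\ell$ norm is at most $C\norm z_k$. The product inequalities give $\rho,\sigma=O_{k+1}$.

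Since $\rho[\cdot]$ gains one derivative, $A-\partial_s$ is bounded on $H^\ell$ for $0\le\ell\le k-2$. For $\ell=k-1$ its bound has the additional term $C\norm\tau_k\norm V_1$. From $A^n-\partial_s^n=\sum_{j<n}\partial_s^{n-1-j}(A-\partial_s)A^j$ we obtain
\begin{equation}\label{eq:power}
\norm{(A^n-\partial_s^n)V}_\ell\le C\norm V_{n+\ell-1}+C\norm\tau_k\norm V_1\qquad(n\ge1,\ n+\ell\le k).
\end{equation}
The last term is needed only if $n+\ell=k$.

Let $G=A^kW$ and $\Theta=\partial_s^k\tau$. By \eqref{eq:power}, $\norm{G-\partial_s^kW}_0\le C\norm\tau_k$. Hence $\norm G_0+\norm\Theta_0$ is comparable to $\norm z_k$. Applying \eqref{eq:power} to $AW$ with $n=k-1$ and $\ell=1$ gives
\begin{equation}\label{eq:G}
G=\partial_s^kW-\rho\Theta+O_1 .
\end{equation}

Along the solution $\partial_rA=B\dot A$, where
\[
\dot AV=-\partial_s\bigl(\rho[V]W_s+\dot\rho[V]\tau\bigr),\qquad
\dot\rho[V]=\Lo^{-1}\bigl(W_{ss}\cdot V_s-2\rho[V]\,\tau_s\cdot W_{ss}\bigr).
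\]
Therefore
\[
G_r+\varepsilon^{-1}AG=B\Bigl(A^k(\sigma\tau)_s+\sum_{j=0}^{k-1}A^{k-1-j}\dot AA^jW\Bigr).
\]
For $j\ge1$, the field $A^jW$ is bounded in $H^{k-1-j}$, so $\rho[A^jW]$ and $\dot\rho[A^jW]$ are bounded in $H^{k-j}$. Thus $\dot AA^jW=O_{k-1-j}$, and these terms of the sum are $O_0$. Since $\dot\rho[W]=O_k$, estimate \eqref{eq:power} shows that the term $j=0$ equals $-\rho\,\partial_s^{k+1}W+O_0$. It also gives $A^k(\sigma\tau)_s=\sigma\Theta_s+O_0$. Using \eqref{eq:G}, we arrive at
\begin{align*}
G_r+\varepsilon^{-1}AG&=B\bigl((\sigma-\rho^2)\Theta_s-\rho G_s\bigr)+O_0,\\
\Theta_r&=B(G_s+\rho\Theta_s)+O_0 .
\end{align*}

Define
\[
\mathcal E=\int|G|^2+|\Theta|^2+2\chi\,G\cdot\Theta,\qquad
\chi=\frac{\varepsilon B(1+\rho^2-\sigma)}{1+2\varepsilon B\rho}.
\]
We have $\chi,\chi_s=O(\varepsilon)$ and $\chi_r=O(1)$ uniformly in $s$. So $\mathcal E$ is comparable to $\norm z_k^2$ for small $\varepsilon$. Since $G\in\V_Y$, the singular term $\int G\cdot AG$ vanishes. In the cross term, $\chi\varepsilon^{-1}AG=\chi\varepsilon^{-1}G_s+O_0$. Integration by parts gives
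\[
\mathcal E_r=2\int\Bigl(B(\sigma-\rho^2-1)+\chi(\varepsilon^{-1}+2B\rho)\Bigr)G\cdot\Theta_s+O(\mathcal E).
\]
The bracket is zero by the choice of $\chi$, and Gronwall's inequality finishes the proof.
\end{proof}

\subsection{Two manoeuvres}
Fix $k\ge6$. Take $\Lambda$ and $N$ from Proposition~\ref{prop:path} with $\ell=k+4$, and a set $F\supset\{1,\dots,N\}$ that is mixing at all nodes. Let $\Pi_j$ be the orthogonal projection onto the span of $\xi_{\pm j}$.

A \emph{plan} on $[0,r_1]$ consists of curves $R(r)$, positive energies $\bar\bE(r)=(\bar E_j(r))_{j\in F}$ of sum $E$, and a feedback $B$. It determines tori
\[
\mathcal T(r)=\bigl\{(R(r),W)\in\St_E^{k+1}:\ E_j=\bar E_j(r)\text{ for }j\in F\bigr\}.
\]
On these tori all amplitudes outside $\pm F$ vanish. We use two kinds of plan.

\emph{Transport.} Let $R(r)=\Lambda(\alpha(r))$, where $\alpha$ runs between two nodes of one piece. We take $\alpha$ smooth and strictly increasing, with all derivatives zero at both ends. Set
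\begin{equation}\label{eq:transport}
B=1+\sum_{j=1}^N\frac2{E_j}\int\Pi_j(Y)W\cdot R_r .
\end{equation}
The planned energies solve $\mathrm d\bar E_j/\mathrm dr=\av{BQ_j}$, with the average taken over $\mathcal T(r)$. Their sum is constant by the antisymmetry of $C^n_{jl}$.

The form $Q_j$ is odd in $W$, so $\av{Q_j}=0$, and $B-1$ is linear in $R_r$. The equation for $\bar\bE$ is therefore an equation in the variable $\alpha$. Its right side is bounded along $\Lambda$ as long as every $\bar E_j\ge E/(2|F|)$. Hence there is $h_0>0$ such that a transport starting from equal energies keeps them positive over any $\alpha$-interval of length at most $h_0$.

\emph{Exchange.} Let $R$ be the fixed curve at a node. Let $\bar\bE(r)$ be any smooth path of positive energies of sum $E$ that is constant near its ends. Since $F$ is mixing, we can solve $\mathsf M(\bar\bE)h=\bar\bE_r$ with $\sum h_j=0$. Set
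\begin{equation}\label{eq:exchange}
B=1+\sum_{j\in F}h_j(r)Q_j^F(Y,W).
\end{equation}

Slowing either plan by a factor $\lambda$ multiplies $B-1$ by $\lambda$. We always arrange that $|B-1|\le1/4$ on the tori.

\begin{proposition}[The chain executes each plan]\label{prop:avg}
Let the initial states $z^\varepsilon\in\St_E^{k+1}$ be bounded in $\norm\cdot_k$, and suppose that they approach $\mathcal T(0)$ in $\norm\cdot_{k-1}$ as $\varepsilon\to0$. For small $\varepsilon$, the closed-loop solution of \eqref{eq:slow} exists in $\St_E^{k+1}$ on $[0,r_1]$ and is bounded in $\norm\cdot_k$ independently of $\varepsilon$. Its distance from $\mathcal T(r)$ in $\norm\cdot_{k-1}$ tends to zero uniformly in $r$.
\end{proposition}
\begin{proof}
Stop at the first time $r_\varepsilon\le r_1$ at which this distance reaches a small fixed number $\eta$. Until then $B$ is defined and lies in $[1/2,2]$, and $\varepsilon B_r$ is bounded by \eqref{eq:amp}. Propositions~\ref{prop:local} and~\ref{prop:uniform} give existence and the uniform bound up to $r_\varepsilon$.

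The derivatives $Y_r=BW$ and $\partial_rE_j=BQ_j$ are bounded. Along a subsequence of any sequence $\varepsilon\to0$, we thus have $r_\varepsilon\to r_*$, $Y^\varepsilon\to Y$ uniformly in $H^k$, and $E_j^\varepsilon\to E_j$ uniformly for $j\in F$.

It suffices to prove that $(Y,\bE)=(R,\bar\bE)$ on $[0,r_*]$. In that case the energy outside $F$ tends to zero, because the total is $E$. By interpolation, the distance from the tori tends to zero up to time $r_\varepsilon$. This forces $r_\varepsilon=r_1$ for small $\varepsilon$.

\emph{Weak limits.} Choose the phases of the modes locally in $r$. Let $\mathfrak m=a_{j_1}\cdots a_{j_n}$ be a monomial, possibly $1$, and put $\nu=\omega_{j_1}+\dots+\omega_{j_n}$. By \eqref{eq:amp} and \eqref{eq:slow},
\[
\varepsilon\,\partial_r\mathfrak m=-i\nu\mathfrak m+O(\varepsilon),\qquad
\varepsilon\,\partial_r(\mathfrak mW)=-(A+i\nu)\mathfrak mW+O(\varepsilon).
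\]
The left sides tend to zero as distributions, and the coefficients converge uniformly. Denote weak-$*$ limits by $[\,\cdot\,]$. Then $[\mathfrak mW]\in\V_Y$, and for almost every $r$,
\begin{equation}\label{eq:weak}
\nu\,[\mathfrak m]=0,\qquad(A+i\nu)[\mathfrak mW]=0 .
\end{equation}
In particular $[W]=0$.

\emph{The shape during an exchange.} By (G1), the frequency $\nu$ of a monomial of $Q_j^F$ differs at $R$ from every $\pm\omega_l$. There are finitely many such monomials and the spectrum is discrete, so this persists at $Y(r)$ if $\eta$ is small. Thus \eqref{eq:weak} gives $Y_r=[BW]=0$, and $Y=R$.

\emph{The shape during a transport.} For $1\le|j|\le N$, simplicity and \eqref{eq:weak} show that $[a_{-j}W]$ is a multiple of $\xi_j$. Pairing with $\bar\xi_j$ gives $[a_{-j}W]=\frac12E_{|j|}\xi_j$. Formula \eqref{eq:transport} then yields
\[
Y_r=\Pi_{\le N}(Y)R_r .
\]
The curve $R$ solves the same equation, by Proposition~\ref{prop:path}(ii). By Lemma~\ref{lem:modes}, the right side has the form $\hat Z+\hat\rho\,Y_s$, where $(\hat Z,\hat\rho)\in C^1$ is a Lipschitz function of $Y\in C^1$. Hence $U=Y_s-R_s$ satisfies $|U_r-\hat\rho\,U_s|\le C\max_s|U|$ and $U(0)=0$. Integration along characteristics gives $Y=R$.

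\emph{The energies.} We now know that $Y^\varepsilon\to R$. Any finite number of frequencies of $Y^\varepsilon$ are therefore simple for small $\varepsilon$. By a diagonal argument, every $E^\varepsilon_j$ converges uniformly, including those with $j\notin F$.

The cubic form $Q_j$ is continuous on $H^2$. Since $A^3W$ is bounded in $L^2$, the mode expansion of $W$ converges in $H^2$ uniformly in $\varepsilon$ and $r$. Up to a uniformly small error, $BQ_j$ is thus a finite sum of monomials with uniformly convergent coefficients. Condition (G1) holds at $R(r)$ for almost every $r$. By \eqref{eq:weak}, every monomial has weak limit zero unless it is a product of factors $|a_l|^2$. We conclude that
\[
\mathrm dE_j/\mathrm dr=\av{BQ_j}\qquad(j\ge1),
\]
where the average is over all phases, at the limiting energies.

Let $j\notin F$. The feedback does not depend on $a_{\pm j}$. So a term of $Q_j$ survives the average only if it contains $a_ja_{-j}$ and its third index lies in $\pm F$. This gives $|\mathrm dE_j/\mathrm dr|\le C_jE_j$. Since $E_j(0)=0$, we have $E_j\equiv0$.

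The energies in $F$ therefore solve a closed, locally Lipschitz system. For a transport it is the system that defines $\bar\bE$. For an exchange it is $\bE_r=\mathsf M(\bE)h$, which $\bar\bE$ also solves. Uniqueness gives $\bE=\bar\bE$.
\end{proof}

The order of these steps matters. Because \eqref{eq:transport} divides by the actual energies, the shape is identified first. The chain therefore cannot be captured in one of the resonances that it crosses, and only then are the energy equations averaged.

\section{Global construction and proofs of the main theorems}
Fix $E>0$ and $c_0$. A \emph{task} is a quadruple $(\Gamma,W_1,m,\delta)$ with $(\Gamma(1),W_1)\in\St_E$. Consider smooth speed functions on intervals $[0,t_1]$ with $t_1>1$ that equal $c_0$ near both ends. Such a function \emph{performs} the task from $z\in\St_E$ if the solution exists on $[0,t_1]$, follows $\Gamma$ within $(m,\delta)$, and satisfies
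\[
\norm{(Y,W)(\cdot+\theta(t_1),t_1)-(\Gamma(1),W_1)}_m<\delta .
\]
Let $\mathcal U(\Gamma,W_1,m,\delta)$ be the set of states from which the task can be performed. It is open, by Proposition~\ref{prop:local}(ii).

\begin{proposition}\label{prop:dense}
Every $(R_0,W_0)\in\St_E$ with $R_0=\Gamma(0)$ lies in the closure of $\mathcal U(\Gamma,W_1,m,\delta)$.
\end{proposition}
\begin{proof}
Increasing $m$ and decreasing $\delta$ shrinks $\mathcal U$. So it suffices to find a point of $\mathcal U$ within $\delta$ of $(R_0,W_0)$ in $\norm\cdot_m$.

Take $k=m+6$, and choose $\Lambda$ very close to $\Gamma$. Then $\Lambda(0)$ is close to $R_0$, and $\Lambda(1)$ is close to $\Gamma(1)(\cdot-\theta_1)$ for some $\theta_1$. If a curve $x$ is close to a shape $R$ and $W\in\V_R$ is smooth, then $K_x(AW)\in\V_x$ is close to $W$, where $A$ is taken at $R$. Apply this to $W_0$ and to $W_1(\cdot-\theta_1)$, and truncate the mode expansions.

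Choose $F$ to be mixing at all nodes and to contain $1,\dots,N$ and all retained modes. Add tiny components in the remaining modes of $F$, and normalize. We obtain fields $W_0^*\in\V_{\Lambda(0)}$ and $W_1^*\in\V_{\Lambda(1)}$ of squared norm $E$ whose energies are positive exactly on $F$. They approximate $W_0$ and $W_1(\cdot-\theta_1)$ in $H^m$.

Divide the pieces of $\Lambda$ at nodes into intervals of length at most $h_0$. Start from $(\Lambda(0),W_0^*)$. For each interval, make an exchange to equal energies and then a transport. Finish with an exchange to the energies of $W_1^*$. At every junction $B=1$ and $B_r=0$, so the speed is $C^1$. Apply Proposition~\ref{prop:avg} to these finitely many plans in turn. For small $\varepsilon$, the chain follows $\Lambda$ and ends near the torus containing $(\Lambda(1),W_1^*)$.

It remains to set the phases. Continue with $B=1$ while $\theta$ increases by a bounded amount $\varphi$. This takes a time $2\varepsilon\varphi$. The shape changes by $o(1)$, and each $a_j$ is multiplied by $e^{-2i\omega_j\varphi}$ up to $o(1)$. By (G1) and Kronecker's theorem, a fixed bounded range of $\varphi$ brings the phases close to those of $W_1^*$ and, simultaneously, $\theta$ close to $\theta_1$ modulo $2\pi$.

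Fix a sufficiently small $\varepsilon$. We have a solution in $\St_E^{k+1}$, with a $C^1$ speed $c(t)$, that meets the accuracy requirements with room to spare. Its duration exceeds $1$ if the plans are slow. Approximate $c$ in $L^1$, with bounded variation, by smooth functions equal to $c_0$ near the ends. Approximate the initial state in $\St_E^k$ by smooth states, by smoothing the curve and using $K_x$ as above. Proposition~\ref{prop:local}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a countable dense family of pairs $(\Gamma,W_1)$, and combine it with all $m$ and all rational $\delta$. Remove from $\St_E$ the boundaries of the corresponding open sets $\mathcal U$. What remains is a residual set $\mathcal G_0$. By separability, each of these sets $\mathcal U$ is a countable union of open sets on which a single speed function performs the task. Let $\mathcal C$ be the countable collection of all these speed functions.

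Let $z=(R_0,W_0)\in\mathcal G_0$. Consider any task with $\Gamma(0)=R_0$, where we may take $\delta$ rational. Choose $(\Gamma',W_1')$ in the countable family within $\delta/4$ of $(\Gamma,W_1)$ in the norms that define the task. Then
\[
\mathcal U(\Gamma,W_1,m,\delta/4)\subset\mathcal U(\Gamma',W_1',m,\delta/2).
\]
By Proposition~\ref{prop:dense}, $z$ lies in the closure of the second set. It does not lie on the boundary, so it lies in the set. Some $c\in\mathcal C$ therefore performs $(\Gamma',W_1',m,\delta/2)$ from $z$, and hence performs the original task.

For $c\in\mathcal C$, let $\Psi_c$ send the initial state to $(Y,W)(\cdot+\theta(t_1),t_1)$. By Proposition~\ref{prop:local} and time reversal, $\Psi_c$ is a homeomorphism between open subsets of $\St_E$. Let $\mathcal G$ consist of the states in $\mathcal G_0$ whose images under all finite compositions of these maps, whenever defined, lie in $\mathcal G_0$. This set is residual and is preserved by every $\Psi_c$.

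For (a), perform the task with a smaller tolerance. Then change $c$ on a short final interval so that it ends at $c_1$. By Proposition~\ref{prop:local}(ii), this changes $(Y,W,\theta)$ arbitrarily little. Since $X=Y(\cdot+\theta)$ and $X_t=(W+cY_s)(\cdot+\theta)$, the conclusion follows with $u=\dot c+\gamma c$.

For (b), fix any $W_1$ with $(R_1,W_1)\in\St_E$. Choose $m_n\ge n$ and $\delta_n\le1/n$ so that every shape within $\delta_n$ of $R_1$ in $H^{m_n}$ is joined to $R_1$ by a path staying within $1/n$ of it in $H^n$. A straight segment, rescaled and reparametrized, serves this purpose.

First steer towards $(R_1,W_1)$ along any path with accuracy $(m_1,\delta_1)$, using a speed in $\mathcal C$. After step $n$ the state is again in $\mathcal G$. From it, follow the short path with accuracy $(m_{n+1},\delta_{n+1})$. The speeds join smoothly and each step lasts longer than $1$, so the solution is global. During step $n+1$ we have $d_n(X,R_1)<2/n$.
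\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Use the plans in the proof of Proposition~\ref{prop:dense}, with any $E>0$ and any admissible $W_0,W_1$. Slow them by a factor $\lambda$. By \eqref{eq:amp} and Proposition~\ref{prop:avg}, for small $\varepsilon$ we have $|B-1|+|\varepsilon B_r|\le C\lambda$, where $C$ is independent of $\lambda$.

Equation \eqref{eq:YW} is invariant under $(Y,W,c)(t)\mapsto(Y,\beta W,\beta c)(\beta t)$. Take $\beta=2\varepsilon c_0$. The rescaled solution passes through the same shapes and has
\[
c=\frac{c_0}B,\qquad\dot c=-\frac{2c_0^2\,\varepsilon B_r}{B^3},\qquad\norm W_k=O(\varepsilon),\qquad T=c^2+O(\varepsilon).
\]
Choose first $\lambda$ and then $\varepsilon$ small. Finally approximate $c$ in $C^1$ and the initial state in $\norm\cdot_k$ by smooth ones, and apply Proposition~\ref{prop:local}(ii).
\end{proof}

\section{Scope and further questions}
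For generic states of the undamped loop, the conserved vibration is the only obstruction to approximate control by the uniform drive in the centre-of-mass frame. The exact circulation family is the level $E=0$, on which the drive has no vibration to rectify.

The results are qualitative. They give no upper bound on the transfer time and no test for membership in $\mathcal G$. The input in Theorem~\ref{thm:main}(b) depends on the initial state and is not claimed to be bounded, so that statement gives attraction and does not give Lyapunov stabilization by feedback. Open questions include whether spatial symmetry accounts for all exceptional states with $E>0$, and whether a drive confined to one place has the same reach.

\appendix
\section{Examples delimiting the theorems}\label{app}
\paragraph{Some vibration is necessary.}
If $E=0$, then $Y_t\equiv0$ for every input. This is the obstruction of~\cite[Proposition~11.6]{tomov}.

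\paragraph{Some states must be excluded.}
Suppose that $R_0$ and $W_0$ lie in a plane. Reflection in that plane preserves \eqref{eq:model}. By uniqueness, the motion stays planar for every input. Hence $\mathcal G\ne\St_E$ for every $E>0$.

\paragraph{The transfer cannot be instantaneous.}
Since $\norm{Y_t}_0=\sqrt E$, every motion satisfies $d_0(X(\cdot,t),R_0)\le t\sqrt E$, however large the input is.

\paragraph{Transverse damping limits the range.}
Replace the drag $-\gamma cX_a$ by $-\gamma X_t$, with $\gamma>0$. The two laws agree on the exact family. With the second law, $\norm W_0$ decays like $e^{-\gamma t}$, so the shape can travel at most $\norm{W_0}_0/\gamma$ in $L^2$. The global statements above therefore do not extend to that model.

\end{document}
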